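\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\lam}{lam}

\begin{document}
\title{When does randomization matter in infinite-horizon games?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies continuous games with perfect information, compact action sets and no Nature, whose payoff vectors lie in a given compact set $K$. For two players, every subgame-perfect equilibrium of every such game has the no-mixing property if and only if $K$ has no ties and avoids an infinite ordinal pattern that we call a cascade. For any number of players, the same condition characterizes the sets $K$ for which every game has a unique pure-strategy equilibrium payoff, and those for which every game has a universal subgame-perfect equilibrium. It also characterizes the no-mixing property when the connected components of $K$ are planar or suitably smooth. This restriction cannot be dropped: we construct a game in which three players rank all plays identically and yet have a Pareto dominated mixed equilibrium. With three or more players, the no-mixing property holds for all continuous increasing rescalings of the payoffs if and only if $K$ has no ties, contains no cascade, and is totally disconnected.
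\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec-intro}

Mixed strategies play a modest role in finite games with perfect information. A player randomizes only between actions that she values equally. If nobody is indifferent between distinct outcomes and there are no chance moves, backward induction shows that randomization has no effect on the outcome. With an infinite horizon, this argument has no last stage from which to start. A player may be indifferent between a sure outcome and a lottery, the lottery may come from the randomization of the next player, and so on forever.

\cite{CHSX2019} introduced a strong sense in which randomization does not matter. A mixed-strategy subgame-perfect equilibrium has the \emph{no-mixing property} if every pure-strategy profile drawn from its supports is again a subgame-perfect equilibrium. They established this property for continuous two-player zero-sum games of any horizon, and for finite-horizon games without Nature that satisfy the no indifference condition. They also showed by an example that the second result fails when the horizon is infinite. Thus one hypothesis survives the passage to an infinite horizon and the other does not. In this paper, we ask where the boundary between them lies. For which compact sets $K\subset\bR^n$ does the no-mixing property hold in all continuous games with perfect information and without Nature whose payoff vectors belong to $K$?

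The answer involves one pattern. A \emph{cascade} is an infinite sequence of payoff vectors in which each term, in the ranking of some player, separates the next term from all the later ones. Our main result, Theorem~\ref{thm-main}, shows that with two players the no-mixing property holds in all games over $K$ exactly when $K$ has no ties and contains no cascade. The same is true for any number of players if each connected component of $K$ is planar or is a $C^1$ arc whose coordinates have nonvanishing derivatives. This covers three-player fixed sum games and games with countably many payoff vectors. In all these cases, if the property fails in some game over $K$, then it already fails in a two-stage game or in a game where the players only decide whether to stop.

To prove this result, we consider \emph{blocks}, that is, sets of payoff vectors that every player ranks consecutively. In the absence of ties and cascades, every small set lies in a small block. Late subgames have small sets of payoffs, and blocks allow us to carry this information back to the start of the game. The argument has two further consequences, which need no assumption on the number of players or on the components of $K$. The absence of ties and cascades is necessary and sufficient for the pure-strategy equilibrium payoff to be unique in all games over $K$. It is also necessary and sufficient for all these games to have a universal subgame-perfect equilibrium, which \cite{CHSX2019} constructed for finite-horizon zero-sum games.

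With three players, there is a second source of randomization. In Theorem~\ref{thm-three}, we construct a continuous game in which three players rank all plays in the same way and differ only in their attitudes toward risk. Every pure-strategy equilibrium leads to the outcome that all of them like best, but a completely mixed equilibrium makes everyone strictly worse off. This is impossible with two players. The example completes the classification at the level of ordinal preferences (Theorem~\ref{thm-ordinal}): for $n\ge3$, the no-mixing property holds under every continuous increasing rescaling of the payoffs if and only if $K$ has no ties, contains no cascade, and is totally disconnected.

Our work is related to the literature on uniqueness in games with perfect information. The payoff equivalence of pure-strategy equilibria under the no indifference condition appears in \citet[Exercise~100.2]{OR1994} for finite games, and \cite{AS2021} extended it to trees without infinite plays. \cite{Takahashi2005} proved that all equilibria of an infinite-horizon common interest game are efficient if the variation of payoffs in late subgames vanishes fast enough. For two players with identical rankings, Theorem~\ref{thm-main} gives efficiency under continuity alone, and Theorem~\ref{thm-three} shows that this fails for three. \cite{LeRoux2015} used a forbidden pattern to characterize the linear preferences that guarantee the existence of a pure-strategy equilibrium in a class of discontinuous games. In our setting, existence is automatic.

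We borrow several ideas from other fields. With two players, a finite cascade read backwards is essentially a proper pin sequence in the sense of \cite{BHV2008}, and our extraction of finite cascades follows their construction. The equilibrium payoffs of two players form a bi-martingale in the sense of \cite{AH1986}. It is known from that paper and from \cite{Tartar1993} that such a process can be nontrivial even if it converges to a set without ties. For three-dimensional analogues with three limit points, see \cite{GN2004} and \cite{PP2003}. Those examples have finitely many limit points and so cannot arise in a continuous game. Our use of quadratic forms in Section~\ref{sec-mixed} comes from compensated compactness \citep{Tartar1985,Sverak1993}, and the successive refinements in Section~\ref{sec-multi} are in the spirit of convex integration \citep{MS2003}.

We proceed as follows. Section~\ref{sec-model} sets up the model, and Section~\ref{sec-example} introduces cascades through an example. Section~\ref{sec-result} states and proves the main result. Section~\ref{sec-multi} contains the three-player example and the ordinal classification. Section~\ref{sec-discussion} discusses discounting and Nature. A geometric lemma is proved in the Appendix.

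\section{Model}\label{sec-model}

\subsection{Continuous dynamic games}

The set of players is $I=\{1,\ldots,n\}$ with $n\ge2$, and there is no Nature. At stage $t\ge1$, a single player $i(t)$ chooses an action from a compact metric space $X_t$.\footnote{Games in which the mover depends on the history are covered by splitting each stage into $n$ stages, in which all players but one have a single action. Terminal nodes are covered by making all later action sets singletons. We use both conventions in the examples.} Let $H_0$ be a singleton. The available actions are given by a continuous correspondence $A_t$ from $H_{t-1}$ to $X_t$ with nonempty compact values. Its graph $H_t$ is the set of histories of length $t$, and is compact under the maximum metric $d$. We write $A(h)$ for $A_t(h)$. The set $H_\infty$ of plays is compact in the product topology.

Payoffs are given by a continuous mapping $u=(u_1,\ldots,u_n)\colon H_\infty\to\bR^n$. We use the maximum norm on $\bR^n$. Let $w^T$ be the largest distance between the payoff vectors of two plays that agree in the first $T$ stages. Since $u$ is uniformly continuous, $w^T\to0$, so the game is continuous at infinity.

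Throughout, $K$ is a nonempty compact subset of $\bR^n$. A \emph{game over $K$} is a game as above with $u(H_\infty)\subset K$.

\begin{defn}[ties]
A tie in $K$ is a pair of distinct points $a,b\in K$ such that $a_i=b_i$ for some $i\in I$.
\end{defn}

A game satisfies the no indifference condition exactly when $u(H_\infty)$ has no ties.

\subsection{Strategies and subgame-perfect equilibria}

A mixed-strategy profile $f$ assigns to each history $h$, in a Borel measurable way, a probability measure $f(\cdot|h)$ on $A(h)$. It is pure if all these measures are Dirac measures. Let $\mu^f_h$ be the distribution of $u$ when $f$ is played from $h$ on, and let $v^f(h)\in\bR^n$ be its mean. Then
\begin{equation}\label{eq-mixture}
\mu^f_h=\int_{A(h)}\mu^f_{(h,x)}\,f(\rmd x|h).
\end{equation}

The profile $f$ is a \emph{subgame-perfect equilibrium} (SPE) if no player has a profitable deviation in any subgame. By the one-stage deviation principle \citep[Section~4.2]{FT1991}, this holds if and only if, at every history $h$ with mover $i$,
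\begin{equation}\label{eq-onestage}
v^f_i(h)\ge v^f_i(h,x)\quad\text{for all }x\in A(h).
\end{equation}
In that case, (\ref{eq-mixture}) gives
\begin{equation}\label{eq-indiff}
v^f_i(h)=v^f_i(h,x)\quad\text{for $f(\cdot|h)$-almost all }x.
\end{equation}
We also use the theorem of \cite{Harris1985} that every game of the above form has an SPE in pure strategies. We do not need those strategies to be measurable.

The following notions are due to \cite{CHSX2019}.

\begin{defn}[no-mixing property]
A realization of $f$ is a pure-strategy profile $g$ such that $g(h)$ lies in the support of $f(\cdot|h)$ for every $h$. An SPE has the no-mixing property if all its realizations are SPE, and the weak no-mixing property if at least one of them is. It is universal if its realizations are exactly the pure-strategy SPE of the game.
\end{defn}

\section{An example}\label{sec-example}

Consider the following war of attrition. Player 1 moves at odd stages, player 2 moves at even stages, and the mover either stops or continues. A player who stops at stage $t$ gets $2^{-t}$, and her opponent gets $3\cdot2^{-t}$. Both get $0$ if nobody stops. The game is continuous and its payoff set has no ties.

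Suppose that every mover stops with probability $3/5$. Since
$$\tfrac35\cdot3\cdot2^{-t-1}+\tfrac25\cdot2^{-t-2}=2^{-t},$$
every mover is indifferent, and the profile is an SPE. Its realization ``always stop'' is not an SPE, so the no-mixing property fails.

The mover at stage $t$ ranks stopping at $t$ between stopping at $t+1$ and stopping at any later stage. For this reason the next mover can make her indifferent. We isolate this feature.

\begin{defn}[cascade]\label{defn-cascade}
A cascade in $K$ is a sequence $(a^t)_{t\ge1}$ in $K$ such that for each $t$ there is a player $i_t$ for whom
\begin{equation}\label{eq-cascade}
a^t_{i_t}\text{ lies strictly between }a^{t+1}_{i_t}\text{ and }a^s_{i_t}\quad\text{for all }s\ge t+2.
\end{equation}
A finite cascade is a sequence $a^1,\ldots,a^N$ satisfying (\ref{eq-cascade}) for $t+2\le s\le N$.
\end{defn}

The definition is ordinal, and $a^{t+1}$ may lie on either side of $a^t$. The terms of a cascade are distinct, so a finite set contains no cascade.

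\section{Dynamic games without cascades}\label{sec-result}

\subsection{The main result}

We call a connected component of $K$ \emph{regular} if it lies in a two-dimensional affine subspace, or if it is the image of a $C^1$ mapping $\gamma\colon[0,1]\to\bR^n$ with $\gamma_i'(s)\ne0$ for all $i$ and $s$.

\begin{thm}\label{thm-main}
For every $n\ge2$ and every compact set $K\subset\bR^n$, the following statements are equivalent.
\begin{enumerate}[(a)]
\item $K$ has no ties and contains no cascade.
\item In every game over $K$, all pure-strategy SPE give the same payoff vector.
\item Every game over $K$ has a universal SPE.
\end{enumerate}
They are implied by the following statement, and are equivalent to it if every connected component of $K$ is regular.
\begin{enumerate}[(a)]
\setcounter{enumi}{3}
\item Every SPE of every game over $K$ has the no-mixing property.
\end{enumerate}
In particular, all four statements are equivalent if $n=2$, if $n=3$ and the payoffs have a fixed sum, or if $K$ is totally disconnected.
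\end{thm}

The proof occupies the rest of this section. We begin with some elementary facts. A \emph{monotone arc} is the image of a nondegenerate compact interval under a continuous mapping whose coordinates are strictly monotone.

\begin{lem}\label{lem-basic}
Suppose that $K$ has no ties.
\begin{enumerate}[(i)]
\item There is a nondecreasing function $\omega$ with $\omega(r)\to0$ as $r\to0$ such that $|a-b|\le\omega(|a_i-b_i|)$ for all $a,b\in K$ and $i\in I$.
\item Every compact connected subset of $K$ with more than one point is a monotone arc. A monotone arc contains no finite cascade of length four.
\item Every cascade converges to a point $a^\infty\in K$. After its first term is deleted, (\ref{eq-cascade}) also holds for $s=\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Each coordinate projection is continuous and injective on the compact set $K$, so its inverse is uniformly continuous.

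(ii) Parametrize the set by its first coordinate, which ranges over an interval. Every other coordinate is a continuous injective function of the first, and so is strictly monotone. On a monotone arc, betweenness means the same thing for all players. In a finite cascade $a^1,\ldots,a^4$, the point $a^2$ lies between $a^3$ and $a^4$. Then $a^1$ cannot lie both strictly between $a^2$ and $a^3$ and strictly between $a^2$ and $a^4$.

(iii) The numbers $U^t_i=\sup_{s\ge t}a^s_i$ and $L^t_i=\inf_{s\ge t}a^s_i$ converge monotonically to limits $U_i$ and $L_i$. For $i=i_t$, condition (\ref{eq-cascade}) gives
$$U^{t+2}_i\le a^t_i<a^{t+1}_i\le U^{t+1}_i\qquad\text{or}\qquad L^{t+1}_i\le a^{t+1}_i<a^t_i\le L^{t+2}_i.$$
Hence $|a^t-a^{t+1}|\to0$ by (i), and every limit point $a$ of the sequence has $a_i\in\{L_i,U_i\}$ for some $i$. As there are no ties, there are at most $2n$ limit points. A bounded sequence with vanishing steps and finitely many limit points converges.

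For $t\ge2$, condition (\ref{eq-cascade}) at $t-1$ shows that $a^\infty\ne a^t$. These points therefore differ in coordinate $i_t$, and the inequality in (\ref{eq-cascade}) stays strict as $s\to\infty$.
\end{proof}

The next result shows that each of (b), (c) and (d) implies (a).

\begin{prop}\label{prop-necessity}
If $K$ has a tie or contains a cascade, then there is a game over $K$ with at most two actions at each history such that
\begin{enumerate}[(1)]
\item two pure-strategy SPE give different payoff vectors;
\item each action at each history is used by some pure-strategy SPE;
\item there is a completely mixed SPE;
\item some pure-strategy profile is not an SPE.
\end{enumerate}
\end{prop}

Indeed, (1) contradicts (b), while (2) and (4) contradict (c), and (3) and (4) contradict (d).

\begin{proof}
Suppose first that $a,b\in K$ satisfy $a_i=b_i$ and $a_j<b_j$. Let player $j$ choose $L$ or $R$, after which player $i$ chooses $a$ or $b$. Every profile in which $i$ behaves in the same way after $L$ and $R$ is an SPE, which gives (1)--(3). For (4), let $j$ choose $L$, and let $i$ choose $a$ after $L$ and $b$ after $R$.

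Suppose now that $K$ has no ties and contains a cascade. By Lemma~\ref{lem-basic}, we may assume that (\ref{eq-cascade}) holds for $t+2\le s\le\infty$. At stage $t$, let player $i_t$ either continue or stop with payoff vector $a^t$. If nobody stops, the payoff vector is $a^\infty$. This game is continuous because $a^t\to a^\infty$.

Under a pure-strategy profile, continuing at stage $t$ yields $a^{t+1}$ if the next mover stops, and some $a^s$ with $t+2\le s\le\infty$ otherwise. By (\ref{eq-cascade}), the optimal action at $t$ is unique and is a bijective function of the action at $t+1$. Hence there are exactly two pure-strategy SPE, and they differ at every stage. This gives (1), (2) and (4).

For (3), let $C_t$ be the convex hull of the compact set $\{a^s:t\le s\le\infty\}$. We look for $p_t\in[0,1]$ and $y^t\in C_t$ such that, for all $t\ge2$,
\begin{equation}\label{eq-comb}
y^t=p_ta^t+(1-p_t)y^{t+1},\qquad y^t_{i_{t-1}}=a^{t-1}_{i_{t-1}}.
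\end{equation}
In coordinate $i_{t-1}$, the point $a^{t-1}$ strictly separates $a^t$ from $C_{t+1}$. Starting from $y^{N+1}=a^\infty$, we can therefore solve (\ref{eq-comb}) for $t=N,N-1,\ldots,2$. Letting $N\to\infty$ along a diagonal subsequence gives a solution for all $t\ge2$, and strict separation forces $0<p_t<1$.

Put $p_1=1/2$, and let the mover at stage $t$ stop with probability $p_t$. Since $y^t\to a^\infty$, the first equation in (\ref{eq-comb}) shows that $y^t$ is the expected payoff vector from stage $t$ on. The second shows that every mover is indifferent.
\end{proof}

When $K$ has no ties, a cascade also destroys the weak no-mixing property. Add an initial stage at which player $i_1$ can stop with $a^1$. Let her stop there and continue at stage 1, and keep $p_t$ for $t\ge2$. This is an SPE. In a realization that is an SPE, continuing at stage 1 must give her strictly more than $a^1_{i_1}$, so she would not stop at the added stage.

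\subsection{Blocks}

A set $M\subset K$ is a \emph{block} if it contains every $c\in K$ such that $a_i\le c_i\le b_i$ for some $a,b\in M$ and some $i\in I$. Thus a block is an interval of $K$ in the ranking of every player. An intersection of blocks is a block, and so is the union of two blocks that meet. Let $M(S)$ denote the smallest block containing $S$.

\begin{lem}\label{lem-block}
Suppose that $K$ has no ties and contains no cascade. For every $\epsilon>0$ there is $\delta>0$ such that $\diam M(S)\le\epsilon$ for all $S\subset K$ with $\diam S\le\delta$.
\end{lem}

\begin{proof}
It suffices to consider nonempty compact sets $S$. Put $S_0=S$ and
$$S_{m+1}=\Big\{c\in K:\ \min_{a\in S_m}a_i\le c_i\le\max_{a\in S_m}a_i\ \text{ for some }i\Big\}.$$
These compact sets increase, and their union is $M(S)$. By Lemma~\ref{lem-basic}(i),
\begin{equation}\label{eq-growth}
\diam S_{m+1}\le2\,\omega(\diam S_m).
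\end{equation}

Let $c\in S_{m+1}\setminus S_m$ with $m\ge1$. For some $i$, the number $c_i$ lies in the range of $S_m$ in coordinate $i$ but outside the range of $S_{m-1}$, say above it. Let $c'$ maximize coordinate $i$ on $S_m$. Since there are no ties,
$$c'_i>c_i>\max_{a\in S_{m-1}}a_i.$$
Thus $c'\in S_m\setminus S_{m-1}$, and $c$ strictly separates $c'$ from $S_{m-1}$. By repeating this step, we see that every point of $S_N\setminus S_{N-1}$ is the first term of a finite cascade $a^1,\ldots,a^N$ with $a^t\in S_{N+1-t}\setminus S_{N-t}$.

Suppose that the lemma fails. Then there are $\epsilon>0$ and compact sets $S^k$ with $\diam S^k\to0$ and $\diam M(S^k)>3\epsilon$. By (\ref{eq-growth}), for large $k$ some point of $M(S^k)$ is at distance more than $\epsilon$ from $S^k_1$. It starts a finite cascade as above, whose diameter exceeds $\epsilon$. Let $\eta_k$ be the largest distance between consecutive terms of this cascade. After passing to a subsequence, one of two cases occurs.

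\emph{Case 1: $\eta_k\to0$.} The lengths of the cascades tend to infinity. Along a subsequence, their sets of terms converge in the Hausdorff metric to a compact connected set $C\subset K$ of diameter at least $\epsilon$. By Lemma~\ref{lem-basic}(ii), $C$ is a monotone arc. Take a point $z\in C$ that is not an endpoint. Every point of $K$ close to $z$ shares its first coordinate with a point of $C$, and hence belongs to $C$. For large $k$, four consecutive terms of the $k$th cascade therefore lie in $C$. This contradicts Lemma~\ref{lem-basic}(ii).

\emph{Case 2: $\eta_k\ge\eta>0$ for all $k$.} Delete the terms that precede a longest step. What remains is a finite cascade $a^{1,k},\ldots,a^{N_k,k}$ in $S^k_{N_k}$ with $|a^{1,k}-a^{2,k}|\ge\eta$. By (\ref{eq-growth}), $N_k\to\infty$. Along a diagonal subsequence, for each $t$ the point $a^{t,k}$ converges to some $a^t$, and the corresponding player is eventually a fixed player $i_t$. The limit satisfies $a^1\ne a^2$ and the weak form of (\ref{eq-cascade}).

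If $a^t\ne a^{t+1}$, then these points differ in coordinate $i_t$, and the weak form of (\ref{eq-cascade}) gives $a^{t+1}\ne a^s$ for all $s\ge t+2$. By induction, $a^2,a^3,\ldots$ are pairwise distinct. As there are no ties, all inequalities among them are strict. They form a cascade, a contradiction.
\end{proof}

\subsection{Universal subgame-perfect equilibria}

Fix a game over $K$. A \emph{value function} is a mapping $v$ from histories to $K$ such that, at every history $h$ with mover $i$,
\begin{enumerate}[(V1)]
\item $v(h)$ is the payoff vector of some play through $h$;
\item $v(h)=v(h,x)$ for some $x\in A(h)$;
\item $v_i(h)\ge v_i(h,x)$ for all $x\in A(h)$.
\end{enumerate}
No measurability is required. The payoffs of any pure-strategy SPE form a value function, so at least one exists.

\begin{lem}\label{lem-value}
If (a) holds, then the value function is unique, and it is continuous on each $H_t$.
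\end{lem}

\begin{proof}
Write $\rho(a,b)=\diam M(\{a,b\})$, so that $\rho(a,b)\ge|a-b|$. For two value functions $v$ and $v'$, define
$$\Omega_t=\inf_{\delta>0}\ \sup\big\{\rho(v(h),v'(h')):h,h'\in H_t,\ d(h,h')\le\delta\big\}.$$

We first show that $\Omega_t\le\Omega_{t+1}$. Given $\delta>0$, choose $\delta'\in(0,\delta]$ such that $A(h)$ and $A(h')$ are within Hausdorff distance $\delta$ whenever $h,h'\in H_t$ and $d(h,h')\le\delta'$. Take such $h$ and $h'$, and let $i$ be the mover. Suppose that $v_i(h)\ge v'_i(h')$; the other case is symmetric. Choose $x\in A(h)$ with $v(h,x)=v(h)$, and $x'\in A(h')$ within $\delta$ of $x$. Then
$$v_i(h,x)\ge v'_i(h')\ge v'_i(h',x').$$
Every block containing $v(h,x)$ and $v'(h',x')$ therefore contains $v(h)$ and $v'(h')$. Hence $\rho(v(h),v'(h'))\le\rho(v(h,x),v'(h',x'))$, which proves the claim.

Next, given $\epsilon>0$, take $\delta$ from Lemma~\ref{lem-block}. By uniform continuity of $u$, for all large $T$, plays through sufficiently close histories of length $T$ have payoffs within $\delta$ of each other. By (V1), $\Omega_T\le\epsilon$ for all large $T$. It follows that $\Omega_t=0$ for every $t$. Taking $h=h'$ gives $v=v'$, and then $\Omega_t=0$ implies that $v$ is continuous on $H_t$.
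\end{proof}

Let $v$ be the value function, and put $B(h)=\{x\in A(h):v(h,x)=v(h)\}$. By (V2) and Lemma~\ref{lem-value}, $B$ has nonempty values and a closed graph on each $H_t$. We can now show that (a) implies (b) and (c).

\begin{prop}\label{prop-universal}
If (a) holds, then a pure-strategy profile $g$ is an SPE if and only if $g(h)\in B(h)$ for all $h$, and in that case $v^g=v$. Moreover, a universal SPE exists.
\end{prop}

\begin{proof}
If $g$ is a pure-strategy SPE, then $v^g$ is a value function. Hence $v^g=v$ and $g(h)\in B(h)$ for all $h$.

Conversely, let $f$ be any profile with $f(B(h)|h)=1$ for all $h$. From any history, $v$ is almost surely constant along the play. By (V1), its value after $t$ stages is within $w^t$ of the final payoff vector. Thus $v^f=v$, and $f$ is an SPE by (V3) and (\ref{eq-onestage}).

Finally, a correspondence between compact metric spaces with nonempty values and a closed graph has a sequence of Borel selections that is dense in every value; this is a case of Castaing's theorem \citep[Chapter~18]{AB2006}. Let $g^1,g^2,\ldots$ be such selections of $B$, and let $f(\cdot|h)$ choose $g^k(h)$ with weight $2^{-k}$. The support of $f(\cdot|h)$ is $B(h)$, so $f$ is a universal SPE.
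\end{proof}

\subsection{Mixed-strategy subgame-perfect equilibria}\label{sec-mixed}

\begin{prop}\label{prop-mixed}
Suppose that (a) holds, and let $f$ be an SPE of a game over $K$. For every history $h$, the measure $\mu^f_h$ is concentrated on one connected component of $K$. If this component is regular, then $\mu^f_h$ is a Dirac measure.
\end{prop}

\begin{proof}
We drop the superscript from $\mu^f_h$.

\emph{Step 1: reduction to one component.} Fix $\epsilon>0$ and take $\delta$ from Lemma~\ref{lem-block}. Call two points of $K$ equivalent if they are joined by a finite chain in which any two consecutive points lie in a common block of diameter at most $\epsilon$. Each equivalence class is a block, and each subset of $K$ of diameter at most $\delta$ lies in one class. The classes are therefore open in $K$, finite in number, and compact. For each player $i$, the intervals spanned by distinct classes in coordinate $i$ are disjoint. Otherwise an endpoint of one interval would lie in the other, and the corresponding point would belong to both classes.

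We claim that every $\mu_h$ is concentrated on one class. This is clear if $h$ has length $T$ with $w^T\le\delta$. Suppose that it holds for all successors of $h$, and let $i$ be the mover at $h$. The class carrying $\mu_{(h,x)}$ is determined by the number $v^f_i(h,x)$. By (\ref{eq-indiff}), it is the same class for almost all $x$, and (\ref{eq-mixture}) gives the claim for $h$. The claim follows by backward induction.

Thus any two points in the support of $\mu_h$ are joined, for every $\epsilon>0$, by a chain in $K$ with steps at most $\epsilon$. Since $K$ is compact, they lie in the same component $C$. If $C$ is a singleton, we are done. Otherwise $C$ is a monotone arc.

\emph{Step 2: an identity.} When $f$ is played from $h$, the continuation payoffs $v^f(h_t)$ form a bounded martingale converging to $u$. By (\ref{eq-indiff}), each increment $\Delta_t$ almost surely has a zero coordinate. Martingale increments are orthogonal, so every quadratic form $Q$ on $\bR^n$ satisfies
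\begin{equation}\label{eq-quadratic}
\iint Q(a-b)\,\mu_h(\rmd a)\,\mu_h(\rmd b)=2\,\bE\,Q\big(u-v^f(h)\big)=2\sum_t\bE\,Q(\Delta_t).
\end{equation}
Consequently, $\mu_h$ is a Dirac measure if there is a form $Q$ that is almost surely nonnegative on the increments and is negative on the differences of distinct points in the support of $\mu_h$.

\emph{Step 3: planar arcs.} Suppose that $C$ lies in a translate of a two-dimensional subspace $L$. Then $\Delta_t\in L$ almost surely. Choose signs $\sigma_i$ such that each $\ell_i(a)=\sigma_ia_i$ increases along $C$. The functionals $\ell_i|_L$ are all positive at the difference of the endpoints of $C$, so they lie in an open half-plane of the dual of $L$. Hence there are indices $j$ and $k$, possibly equal, such that each $\ell_i|_L$ is a nonzero nonnegative combination of $\ell_j|_L$ and $\ell_k|_L$. If $y\in L$ has a zero coordinate, it follows that $\ell_j(y)\ell_k(y)\le0$. The form $Q=-\ell_j\ell_k$ meets the requirements of Step 2.

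\emph{Step 4: smooth arcs.} Suppose that $C$ is the image of a $C^1$ mapping $\gamma$ whose coordinates have nonvanishing derivatives. For each parameter $s$, put
$$Q_s(y)=(n-1)\sum_i\Big(\frac{y_i}{\gamma_i'(s)}\Big)^2-\Big(\sum_i\frac{y_i}{\gamma_i'(s)}\Big)^2.$$
By the Cauchy--Schwarz inequality, $Q_s(y)\ge0$ whenever $y$ has a zero coordinate. Also $Q_s(\gamma'(s))=-n$, so $Q_s$ is negative on the differences of distinct points in some neighborhood of $\gamma(s)$ in $C$. By compactness, every sufficiently small subset of $C$ lies in one of these neighborhoods.

Consider the histories $h'$ with $\mu_{h'}(C)=1$. For all sufficiently long ones, Step 2 shows that $\mu_{h'}$ is a Dirac measure. For shorter ones we use backward induction. By (\ref{eq-mixture}), almost every $\mu_{(h',x)}$ is concentrated on $C$, and so is a Dirac measure. By (\ref{eq-indiff}) and the absence of ties, almost all of these measures coincide. Hence $\mu_{h'}$ is a Dirac measure as well.
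\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
In view of Propositions~\ref{prop-necessity} and~\ref{prop-universal}, it remains to derive (d) from (a) when all components are regular. Let $f$ be an SPE. By Proposition~\ref{prop-mixed}, every $\mu^f_h$ is a Dirac measure. By (\ref{eq-mixture}) and (\ref{eq-onestage}), $v^f$ is then a value function, and $v^f(h,x)=v^f(h)$ for almost all $x$. Hence $v^f=v$ and $f(B(h)|h)=1$. Since $B(h)$ is closed, it contains the support of $f(\cdot|h)$. By Proposition~\ref{prop-universal}, every realization of $f$ is an SPE, and it has the same payoffs as $f$ in every subgame.
\end{proof}

\section{Multi-player games}\label{sec-multi}

By Proposition~\ref{prop-mixed}, if there are no ties and no cascades, the outcome of an SPE can be random only along a monotone arc. On such an arc any two players have identical or opposite rankings. One might expect the regularity assumption in Theorem~\ref{thm-main} to be unnecessary. We now show that it is needed even when all rankings are identical.

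\begin{thm}\label{thm-three}
There is a three-player game with at most two actions at each history and with payoffs $u_i=\gamma_i\circ\theta$, where $\theta\colon H_\infty\to[0,3]$ is continuous and nonconstant and $\gamma_1,\gamma_2,\gamma_3$ are continuous and strictly increasing, such that
\begin{enumerate}[(i)]
\item every pure-strategy SPE attains the maximum of $\theta$;
\item there is a completely mixed SPE $f$.
\end{enumerate}
In particular, $f$ does not have the no-mixing property, and it gives every player strictly less than any pure-strategy SPE.
\end{thm}

We build the curve $\gamma=(\gamma_1,\gamma_2,\gamma_3)$ and the game together. A \emph{staircase} is a polygonal path in $\bR^3$ whose edge vectors are positive multiples of $e_1,e_2,e_3,e_1,\ldots$ in cyclic order. For $\eta>0$, its \emph{$\eta$-refinement} is the staircase with the same initial point in which each edge vector $\ell e_i$ is replaced by the four vectors
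$$\tfrac\ell2e_i,\quad\eta e_{i+1},\quad\eta e_{i+2},\quad\tfrac\ell2e_i,$$
with indices taken modulo 3. A \emph{turn} consists of three consecutive edges. If a turn starts at $P$ and has edge vectors $E,E',E''$, its \emph{region} is $\{P+r_1E+r_2E'+r_3E'':r\in R\}$, where
$$R=\Big\{r\in(0,1)^3:\ \frac{1-r_1}{1-r_2}+\frac{r_3}{r_2}<1\Big\}.$$

For $Z\subset\bR^3$, let $\lam Z$ be the smallest set that contains $Z$ and contains the segment between any two of its points that share a coordinate. Each point of $\lam Z$ labels the root of a finite binary tree whose leaves have labels in $Z$. At each internal node, the labels of the two children share a coordinate $i$, and the label of the node is a convex combination of them with positive weights. We read such a node as a randomization by an indifferent player $i$.

The following lemma is proved in the Appendix.

\begin{lem}\label{lem-staircase}
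Let $p$ lie in the region of a turn of a staircase. In the $\eta$-refinement, this turn is replaced by twelve edges, which form ten turns. Let $Z_\eta$ be the union of their regions. Then $p\in\lam Z_\eta$ for all sufficiently small $\eta>0$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm-three}]
\emph{The tree.} The game is played in rounds $k=0,1,\ldots$. Round $k$ starts from one of finitely many states. A state is a turn of a staircase $\Sigma_k$ together with a point in its region. The staircase $\Sigma_0$ starts at the origin and has edge vectors $e_1,e_2,e_3$, and the initial point is $p^0=(7/8,1/2,1/8)\in R$.

Given the states of round $k$, choose $0<\eta_k\le16^{-k-1}$ so small that Lemma~\ref{lem-staircase} applies to all of them. Let $\Sigma_{k+1}$ be the $\eta_k$-refinement of $\Sigma_k$. For each state, the lemma gives a finite labeled tree. The round consists of a dummy move followed by this tree. At each node, the mover is a player whose coordinate is shared by the two children, and $f$ uses the weights of the convex combination. The label of each leaf lies in the region of one of the ten new turns. That turn and that label form the next state.

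\emph{The curve.} The staircase $\Sigma_k$ has $3\cdot4^k$ edges, each of length at most $2^{-k}$. Let $\gamma^k\colon[0,3]\to\bR^3$ traverse its $j$th edge linearly on $[(j-1)4^{-k},j4^{-k}]$. At multiples of $4^{-k}$, each coordinate of $\gamma^{k+1}-\gamma^k$ lies between $0$ and $3\cdot4^k\eta_k$. By monotonicity,
$$\sup_s|\gamma^{k+1}(s)-\gamma^k(s)|\le2^{-k}+3\cdot4^k\eta_k.$$
Hence $\gamma^k$ converges uniformly to a continuous mapping $\gamma$. On an interval $[(j-1)4^{-k},j4^{-k}]$, the increment of each coordinate of $\gamma^l$ is nondecreasing in $l\ge k$ and positive for $l=k+1$. Every coordinate of $\gamma$ is therefore strictly increasing. Moreover,
$$\gamma_1(1)\ge1>p^0_1,\qquad\gamma_2(1)\le\sum_k4^k\eta_k\le\tfrac1{12}<p^0_2,$$
so $p^0$ does not lie on the curve.

\emph{The payoffs.} Along a play, the turn at the start of round $k$ corresponds to a closed parameter interval $J_k$ of length $3\cdot4^{-k}$, and $J_{k+1}\subset J_k$. Let $\theta$ be the common point of these intervals. As $J_k$ is determined by finitely many moves, $\theta$ is continuous. Put $u=\gamma\circ\theta$.

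All labels in round $k$ lie in the coordinate box spanned by the values of $\gamma^{k+1}$ at the endpoints of $J_k$. Hence the labels converge to $u$ along every play. In every subgame they form a bounded martingale under $f$, so the label of a history $h$ is $v^f(h)$. Every mover is therefore indifferent between her actions, and $f$ is a completely mixed SPE. Its payoff vector $p^0$ is not on the curve, so $\theta$ is not constant.

The set $K=\gamma([0,3])$ has no ties, and it contains no cascade by Lemma~\ref{lem-basic}(ii). Assigning to each history the best payoff vector still attainable defines a value function. Lemma~\ref{lem-value} now gives (i). Finally, $f$ assigns positive probability to the nonempty open set of plays on which $\theta$ is not maximal, and each of these plays is induced by a realization of $f$. This proves the last assertion.
\end{proof}

Theorems~\ref{thm-main} and~\ref{thm-three} show that the no-mixing property over $K$ is an ordinal matter for two players, but not for three. They also determine the rankings for which it holds regardless of attitudes toward risk. A \emph{rescaling} is a mapping $\varphi(a)=(\varphi_1(a_1),\ldots,\varphi_n(a_n))$, where each $\varphi_i\colon\bR\to\bR$ is continuous and strictly increasing.

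\begin{thm}\label{thm-ordinal}
For $n\ge3$ and a compact set $K\subset\bR^n$, the following statements are equivalent.
\begin{enumerate}[(i)]
\item For every rescaling $\varphi$, every SPE of every game over $\varphi(K)$ has the no-mixing property.
\item $K$ has no ties, contains no cascade, and is totally disconnected.
\end{enumerate}
\end{thm}

\begin{proof}
Rescalings preserve each of the three conditions in (ii). By Theorem~\ref{thm-main}, (ii) implies (i), and (i) implies that $K$ has no ties and contains no cascade.

Suppose that (i) holds and that $K$ has a component with more than one point. It is a monotone arc $c\colon[0,3]\to K$. Let $\sigma_i=1$ if $c_i$ is increasing, and $\sigma_i=-1$ otherwise. With $\gamma$ as in Theorem~\ref{thm-three}, choose a rescaling such that $\varphi_i\circ c_i=\sigma_i\gamma_i$ for $i=1,2,3$. Give the tree of Theorem~\ref{thm-three} the payoffs $\varphi\circ c\circ\theta$; the other players never move. A change of sign preserves indifference, so $f$ is still a completely mixed SPE. By (i), every pure-strategy profile is an SPE. Theorem~\ref{thm-main}(b), applied to $\varphi(K)$, then shows that all plays have the same payoff vector. This is a contradiction, since $\theta$ is not constant.
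\end{proof}

\section{Discussion}\label{sec-discussion}

Although a cascade is an infinite object, its absence can sometimes be checked by finitely many inequalities. Suppose that a game ends with one of finitely many agreements, which the players discount at a common rate, and that perpetual disagreement gives zero.

\begin{prop}\label{prop-discount}
Let $Y\subset(0,\infty)^n$ be finite and nonempty, let $\beta\in(0,1)$, and suppose that $K=\{0\}\cup\{\beta^tx:x\in Y,\ t=0,1,\ldots\}$ has no ties. Statements (a)--(d) of Theorem~\ref{thm-main} hold if and only if there are integers $t(x)$, $x\in Y$, such that
\begin{equation}\label{eq-discount}
\beta^{t(x)}x_i>\beta^{t(y)+1}y_i\quad\text{for all }x,y\in Y\text{ and }i\in I.
\end{equation}
\end{prop}

\begin{proof}
The four statements are equivalent because $K$ is countable. Suppose that (\ref{eq-discount}) holds. For large $m$, every player ranks the set $M_m=\{0\}\cup\{\beta^tx:x\in Y,\ t\ge t(x)+m\}$ below the rest of $K$, so $M_m$ is a block. Its complement in $K$ is finite, so it contains a tail of any cascade. A block that contains $a^{t+1}$ and $a^{t+2}$ contains $a^t$, so $M_m$ contains the whole cascade. This is impossible, since $\diam M_m\to0$.

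Conversely, suppose that there is no cascade. By Lemma~\ref{lem-block}, some block $M$ contains a neighborhood of $0$ in $K$ and no point of $Y$. Let $t(x)$ be the largest $t$ with $\beta^tx\notin M$. Since $M$ contains $0$ and $\beta^{t(y)+1}y$ but not $\beta^{t(x)}x$, we obtain (\ref{eq-discount}).
\end{proof}

Condition (\ref{eq-discount}) holds for small $\beta$, with all $t(x)=0$. On the other hand, it implies $x_iy_j>\beta^2x_jy_i$ for all $x,y\in Y$ and $i,j\in I$. It therefore fails for all $\beta$ close to one unless the vectors in $Y$ are proportional.

We have excluded Nature because it leaves little to classify. If $K$ is not contained in a line, then its convex hull has a tie. If Nature can use arbitrary finite lotteries over $K$, it can deliver the two tied vectors, and the first game in the proof of Proposition~\ref{prop-necessity} violates the no-mixing property. With Nature, a restriction on the payoff set can thus guarantee the property only if the players' payoffs are affinely related, as in the zero-sum theorem of \cite{CHSX2019}.

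One case remains open. For $n\ge3$ and fixed cardinal payoffs, we do not characterize statement (d) when $K$ satisfies (a) but has a component that is not regular. Proposition~\ref{prop-mixed} confines any randomness of the outcome to such a component, and Theorem~\ref{thm-three} shows that it can occur there.

\section{Appendix}\label{sec-appendix}

\begin{proof}[Proof of Lemma~\ref{lem-staircase}]
We may relabel the coordinates cyclically and apply an increasing affine mapping to each of them. We can thus assume that the given turn starts at the origin and has edge vectors $e_1,e_2,e_3$, so that $p\in R$.

Let $E_1,\ldots,E_{12}$ be the new edge vectors, and let $P_0,\ldots,P_{12}$ be their endpoints. The directions of the edges are $e_1,e_2,e_3,e_1,\ldots$. The edges $E_1,E_4,E_5,E_8,E_9,E_{12}$ have length $1/2$. As $\eta\to0$, the other six lengths tend to zero and $P_0\to0$. We use only these facts.

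Write $W_\eta=\lam Z_\eta$. Its intersection with any plane on which one coordinate is constant is convex. For $1\le j\le10$ and $r\in R$, it contains
$$\phi_j(r)=P_{j-1}+r_1E_j+r_2E_{j+1}+r_3E_{j+2}.$$
If $r,r'\in R$ and $r_3=r'_1$, then $\phi_j(r)$ and $\phi_{j+2}(r')$ agree in the coordinate along $E_{j+2}$. Hence
\begin{equation}\label{eq-segment}
[\phi_j(r),\phi_{j+2}(r')]\subset W_\eta\quad\text{whenever }r_3=r'_1.
\end{equation}
As $\eta\to0$,
\begin{align*}
\phi_1(r)&\to\big(\tfrac{r_1}2,0,0\big),&\phi_3(r')&\to\big(\tfrac{1+r'_2}2,\tfrac{r'_3}2,0\big),\\
\phi_5(r)&\to\big(1,\tfrac{r_1}2,0\big),&\phi_7(r')&\to\big(1,\tfrac{1+r'_2}2,\tfrac{r'_3}2\big).
\end{align*}
Note also that if $1>r_1>r_2>0$, then $(r_1,r_2,r_3)\in R$ for all small $r_3>0$. In particular, every number in $(0,1)$ is the first coordinate of a point of $R$.

Let $\zeta_\eta$ be $\eta$ plus the third coordinate of $P_8$, so that $\zeta_\eta\to0$. Let $D$ be the set of pairs $(x,y)$ for which there are points $q^\eta\in W_\eta$, defined for all small $\eta$, with $q^\eta_3=\zeta_\eta$ and $q^\eta\to(x,y,0)$.

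\medskip
\emph{Step 1. If $q^\eta\in W_\eta$, $q^\eta_3<\zeta_\eta$ and $q^\eta\to(x,y,0)$ with $0<y<1/2$, then $(x,y)\in D$.}

Choose $r,r'\in R$ with $r_1<2y$ and $r'_1=r_3$. For small $\eta$, the segment $[\phi_5(r),\phi_7(r')]$ contains a point $b^\eta$ with $b^\eta_2=q^\eta_2$, and $b^\eta_3$ has a positive limit. By (\ref{eq-segment}), $b^\eta\in W_\eta$, and so $[q^\eta,b^\eta]\subset W_\eta$. The point of this segment with third coordinate $\zeta_\eta$ converges to $(x,y,0)$.

\medskip
\emph{Step 2. The closure of $D$ contains $(0,0)$, $(1,0)$ and $(1,1)$.}

For $(0,0)$, apply Step 1 to $(1-\lambda)\phi_1(r)+\lambda\phi_3(r')$, where $r'_1=r_3$ and both $r_1$ and $\lambda>0$ are small. This point lies in $W_\eta$ by (\ref{eq-segment}). For $(1,0)$, apply Step 1 to $\phi_3(r')$ with $r'_2$ close to one and $r'_3$ small. In both cases the third coordinate is less than that of $P_3$, and hence less than $\zeta_\eta$. For $(1,1)$, fix $1>r'_1>r'_2$ with $r'_2$ close to one. For small $\eta$, the point $\phi_7(r'_1,r'_2,2\eta)$ belongs to $W_\eta$ and has third coordinate $\zeta_\eta$. It converges to $(1,(1+r'_2)/2,0)$.

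\medskip
\emph{Step 3. Two families of points of $W_\eta$.}

By Step 2, every pair $(x,y)$ with $0<y<x<1$ is interior to a triangle with vertices in $D$. The section of $W_\eta$ at height $\zeta_\eta$ is convex, so for each such pair
\begin{equation}\label{eq-face1}
(x,y,\zeta_\eta)\in W_\eta\quad\text{for all small }\eta.
\end{equation}
The reflection $(x,y,z)\mapsto(1-z,1-y,1-x)$ preserves $R$. If we also reverse the order of the twelve edges, it maps regions to regions and preserves the facts listed at the start of the proof. Applying (\ref{eq-face1}) to the reflected staircase gives numbers $\xi_\eta\to1$ such that, for each pair $(y,z)$ with $0<z<y<1$,
\begin{equation}\label{eq-face2}
(\xi_\eta,y,z)\in W_\eta\quad\text{for all small }\eta.
\end{equation}

\medskip
\emph{Step 4. Conclusion.}

Write $p=(x,y,z)$. The condition $p\in R$ says that $(x,z)$ is interior to the triangle with vertices $(y,0)$, $(1,0)$ and $(1,y)$. It is then also interior to a triangle with vertices $(x',0)$, $(x'',0)$ and $(1,z')$, for some $y<x'<x''<1$ and $0<z'<y$. For small $\eta$, the points
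$$(x',y,\zeta_\eta),\qquad(x'',y,\zeta_\eta),\qquad(\xi_\eta,y,z')$$
contain $p$ in their convex hull, and they belong to $W_\eta$ by (\ref{eq-face1}) and (\ref{eq-face2}). They share their second coordinate, so $p\in W_\eta$.
\end{proof}

\end{document}
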